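\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{pro}{Problem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Truthful Multi-Task Diffusion with Ratio $1-1/e-\varepsilon$ under a Budget on the Winning Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile crowdsourcing platform that is short of workers can hire seed users to spread its tasks through a social network. For the resulting Multi-Task Diffusion Maximization (MT-DM) problem, Guo, Ni, Wu, and Du gave a truthful auction with approximation ratio $1-1/\sqrt e-\varepsilon$. Their budget $D$ limits the winning bids rather than the payments, and their ratio requires every bid to be much smaller than $D$. We keep their budget constraint and remove the small-bid assumption. For any monotone submodular objective and any positive integer bids, we give a randomized auction that reaches the ratio $1-1/e-\varepsilon$ with probability at least $1-\delta$. For every outcome of its coins, it is truthful and individually rational and pays $O(\varepsilon^{-3}\delta^{-4})D$ in total. The earlier auction can exceed $D$ by a factor linear in the number of users. Our running time is polynomial for fixed $\varepsilon$, and the constant $1-1/e$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A faster variant reaches $1/2-\varepsilon$ with, for fixed $\varepsilon$, polylogarithmically many passes over the users per winner. Both auctions apply to MT-DM through reverse reachable sets, with polynomial sample size when the task qualities are within a polynomial factor of each other.
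\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{obile} Crowdsourcing (MCS) platforms pay people to perform tasks at particular places. A new platform often has too few registered users for the work it publishes. One remedy is to pay some of these users to advertise the tasks to their contacts. The platform must then choose whom to hire under a budget, without knowing anyone's true cost.

Guo \textit{et al.} \cite{guo} modeled this choice as the Multi-Task Diffusion Maximization (MT-DM) problem and proposed a greedy reverse auction, MT-DM-L, whose winning bids sum to at most a budget $D$. Their main theorem states that it is individually rational, truthful, and efficient, and that it has ratio $1-1/\sqrt e-\varepsilon\approx0.393$ with probability at least $1-\delta$. The analysis assumes that all bids are far below $D$.

That assumption excludes the influential user who asks for a large share of the budget, and admitting such users raises three difficulties. First, the greedy rule, which is close to $1-1/e$ when bids are small, has no constant ratio in general. Second, the usual repairs compute several solutions and keep the best one \cite{khuller,sviridenko}. This can destroy truthfulness: a winner who lowers her bid moves forward in the greedy order, which may make her own solution worse and cause it to be discarded. Third, truthful payments can far exceed the bids. Section~VII gives an example of each.

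In this paper, we overcome all three. For positive integer bids of any size, our auction MT-DM-T has ratio $1-1/e-\varepsilon\approx0.632$ with probability at least $1-\delta$. It is truthful and individually rational, its winning bids sum to at most $D$, and its payments sum to $O(\varepsilon^{-3}\delta^{-4})D$. It works for every monotone submodular function given by a value oracle, and for MT-DM after sampling. Its running time is polynomial for fixed $\varepsilon$, with exponent $O(\varepsilon^{-1}\log(2/\varepsilon))$. Since this exponent is large, we also give a fast auction, MT-DM-F, with ratio $1/2-\varepsilon$ and the same incentive and payment guarantees.

Our candidate solutions make at most one price offer to each user and never use a bid beyond her answer. Keeping the best such candidate is truthful. The main step is to show that such a candidate can reach $1-1/e-\varepsilon$ within the budget, although it cannot observe how much of the budget its accepted bids have used. We approach the users at random times, and let the price rise exponentially when the collected value falls behind a target curve. One potential function then controls both value and cost. A preliminary screening stage gives every user a price cap, which bounds the payments.

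\textbf{Organization.} Section II reviews earlier work, and Section III states the problem. Section IV presents and analyzes the auctions. Section V treats sampling, and Section VI proves the main theorem. Section VII discusses its limits, and Section VIII concludes.

\section{Related Work}
\textit{Information Diffusion and Budgeted Maximization.} Influence maximization was formulated by Kempe \textit{et al.} \cite{kempe}, and reverse reachable sets are due to Borgs \textit{et al.} \cite{borgs}. When costs are known, partial enumeration gives the ratio $1-1/e$ under a budget, for coverage \cite{khuller} and for all monotone submodular functions \cite{sviridenko}. Adding one item to a greedy prefix gives $1/2$ \cite{yaroslavtsev}. We use both devices. For a cardinality constraint, random arrival order is known to permit $1-1/e-\varepsilon$ in one pass \cite{agrawal,liu}. Our target curve is that of continuous greedy \cite{calinescu}. The observation that a rejected element leaves a run unchanged also drives the analysis in \cite{barbosa}, and exponential potentials are standard in online allocation \cite{devanur}.

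\textit{Truthful Worker Recruitment.} Mu'alem and Nisan \cite{mualem} identified when the best of several monotone algorithms is monotone. Briest \textit{et al.} \cite{briest} built on this to obtain a truthful approximation scheme for additive knapsack. Our Lemma~\ref{lem:truth} is an instance of their principle. Deng \textit{et al.} \cite{deng} designed truthful auctions for submodular value minus cost, without a budget.

Singer \cite{singer} introduced the stricter requirement that the payments fit the budget. There the ratio cannot exceed $1/2$ \cite{chen}, and Han and Lu \cite{han} recently obtained $1/3.796$ for monotone submodular functions. In large markets, Anari \textit{et al.} \cite{anari} obtained $1-1/e$ for additive functions, and Jalaly and Tardos \cite{jalaly} obtained about $1/2.58$ for submodular ones in polynomial time. Our screening stage combines the sampled estimate of Bei \textit{et al.} \cite{bei} with the sample-and-prune idea of Kumar \textit{et al.} \cite{kumar}.

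Our result differs from these works in three ways. (1) It matches, up to $\varepsilon$, the best ratio available with known costs. We know of no earlier truthful polynomial-time auction that does so for bids of arbitrary size. A coin flip between the greedy solution and the best single user is truthful, and its standard guarantee is $\frac12(1-1/e)$ in expectation. (2) It needs no large-market assumption. (3) Like \cite{guo}, and unlike the mechanisms in Singer's model, it may pay more than $D$. We bound the excess, and show that some excess is necessary at our ratio.

\section{System Models \& Problem Formulation}
\subsection{Preliminaries of Social Networks}
We use the model of \cite{guo}. There is a directed graph $G=(V,E)$ and a set $T$ of $n_T$ tasks. Task $t_j$ has a random subgraph $g^j$, which keeps each edge $e$ independently with probability $w^j_e$. Node $v$ performs $t_j$ with quality $q_j(v)\ge0$, determined by its location. Each of the $n_R$ registered users $i\in V_R\subseteq V$ claims a nonempty task set $T_i$. For $S\subseteq V_R$, let $S^j=\{i\in S:t_j\in T_i\}$. The Multi-Task Diffusion Function is
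\begin{equation}\label{eq:f}
f(S)=\frac1{n_T}\sum_{t_j\in T}\sum_{v\in V}q_j(v)\Pr[S^j\text{ reaches }v\text{ in }g^j].
\end{equation}
It is monotone and submodular \cite[Theorem 2]{guo}, with $f(\emptyset)=0$. Until Section V, $f$ is any function with these three properties.

Write $f(i|S)=f(S\cup\{i\})-f(S)$. For all sets $O$ and $S$,
\begin{equation}\label{eq:sub}
f(O)\le f(S)+\sum\nolimits_{o\in O}f(o|S).
\end{equation}
Order $O$ arbitrarily, and let $m_o$ be the marginal value of $o$ with respect to its predecessors. Then $0\le m_o\le f(\{o\})$, and
\begin{equation}\label{eq:weights}
\sum_{o\in O}m_o=f(O),\qquad \sum_{o\in X}m_o\le f(X)\quad(X\subseteq O).
\end{equation}
In particular, deleting each member of $O$ with probability at most $p$ loses at most $pf(O)$ in expectation.

\subsection{Reverse Auction Model}
User $i$ has a private cost $c_i$ and submits a bid $b_i$. Costs, bids, and the budget $D$ are positive integers, counted in the smallest unit of currency. As in \cite{guo}, task sets are taken to be reported correctly. A winner is paid $p_i$ and has utility $p_i-c_i$, and a loser has utility zero.

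For any vector $x$, we write $x(S)=\sum_{i\in S}x_i$. A set $S$ is \emph{affordable} if $b(S)\le D$, and $\OPT$ is the largest value of an affordable set. Let $K$ be a bound on the size of an affordable set that is fixed before bidding. We may always take $K=n_R$, or $K=\lceil D/b_{\min}\rceil$ if the platform imposes a minimum bid $b_{\min}$. Real arithmetic, exponentials, and uniform random reals have unit cost.

\subsection{Problem Definition}
We study the relaxed problem to which the main theorem of \cite{guo} applies.
\begin{pro}[MT-DM with a budget on bids]
Design a truthful and individually rational auction that selects an affordable set $S$ with $f(S)$ as close to $\OPT$ as possible.
\end{pro}

\section{Incentive Mechanism for MT-DM}
We require the following for every outcome of the coins.
\begin{itemize}
\item Individual rationality: every winner has $p_i\ge b_i$.
\item Truthfulness: bidding $c_i$ is a dominant strategy.
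\item Budget: the winning set is affordable.
\item Bounded overpayment: the payments sum to at most $CD$, where $C$ does not depend on the instance.
\end{itemize}
Given $\varepsilon,\delta\in(0,1)$, we set
\begin{gather*}
\eta=\varepsilon/9,\quad \beta=\delta/6,\quad \zeta=\eta\beta,\quad k=\lceil\eta^{-1}\ln(1/\eta)\rceil,\\
\Gamma=\frac8{\zeta\beta},\qquad M=\frac{4\Gamma}\eta,\qquad C=M\Big(1+\frac2{\zeta\beta}\Big).
\end{gather*}
Thus $C=O(\varepsilon^{-3}\delta^{-4})$. All coins are independent of the bids, and ties are broken in a fixed order.

\subsection{Mechanism Design}
The auction has three stages.

\textbf{Screening stage.} Discard the users with $b_i>D$. Let $f_{\max}$ be the largest value of a single remaining user. If no user remains or $f_{\max}=0$, hire nobody. Otherwise proceed as follows.
\begin{enumerate}
\item Put each user in a set $V_0$ independently with probability $\zeta$. These users cannot win. Run the greedy rule on $V_0$, by marginal value per unit bid, until a user does not fit in $D$. Let $F$ be the larger of the resulting value and $f_{\max}$, and put $U=\Gamma F$.
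\item Independently give each user outside $V_0$ the label $\ell\in\{0,\dots,\lceil\log_4D\rceil\}$ with probability $\zeta2^{-\ell-1}$. With the remaining probability she is unlabeled.
\item For each $\ell$, start from $A_\ell=\emptyset$ and visit all users outside $V_0$ in index order. At user $i$, use the current $A_\ell$ to compute
\[
\pi_{i\ell}=\frac{D\,4^{-\ell}}{2U}\,f(i|A_\ell).
\]
Add her to $A_\ell$ if her label is $\ell$ and $b_i\le\pi_{i\ell}$.
\item The \emph{cap} of user $i$ is $\bar p_i=\pi_{i\ell}$ if her label is $\ell$, and $\bar p_i=M\max_\ell\pi_{i\ell}$ if she is unlabeled. The \emph{pool} $V_P$ consists of the users outside $V_0$ with $b_i\le\bar p_i$.
\end{enumerate}

\textbf{Winning worker selection stage.} Candidates are produced by procedures of the following kind.
\begin{defn}[Scan]
A scan approaches pool members one at a time, each at most once, and offers each a price. User $i$ accepts if $b_i$ is at most that price. The choices of the scan depend on the bids only through earlier answers. Its output is the set of all users who accepted.
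\end{defn}
The platform simulates a list of scans on the sealed bids. An output $S$ is \emph{admissible} if $b(S)\le D$ and $\bar p(S)\le CD$. The winners are the admissible output of largest value, with ties broken by position in the list. If there is none, or if $f(V_P)=0$, nobody wins.

To build the list, draw $r=\lceil2\eta^{-1}\ln(1/\beta)\rceil$ independent \emph{schedules}. A schedule gives every user an independent uniform time $\tau_i\in[0,1]$. Let $\mathcal G(x)$ be the set of integer powers of $1+\eta$ in $[1,x]$.

\begin{algorithm}[t]
\caption{Tracking-Scan $(H,\Psi,B,(\tau_i))$}\label{alg:track}
Offer $D$ to each member of $H$, and set $S\leftarrow H$\;
\ForEach{$i\in V_P\setminus H$ with $\tau_i\le1-4\eta$, in increasing order of $\tau_i$}{
Offer $i$ the price $\Phi(\tau_i,S)-\Phi(\tau_i,S\cup\{i\})$\;
\lIf{$i$ accepts}{$S\leftarrow S\cup\{i\}$}
}
\Return $S$\;
\end{algorithm}

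\emph{The list of MT-DM-T.} For each $H\subseteq V_P$ with $|H|\le k$, include the scan that offers $D$ to the members of $H$ and stops. If $f(H)>0$, also include Algorithm~\ref{alg:track} for every $\Psi\in f(H)\cdot\mathcal G(n_R)$, every $B\in\mathcal G(D)$, and every schedule. Here $\Psi$ is a guess of the optimal value, and $B$ is a guess of the cost of the optimal set outside $H$. The algorithm uses the target curve and the potential
\begin{align}
\phi(\tau)&=\Psi-(\Psi-f(H))e^{-\gamma\tau},\quad \gamma=1-\frac{f(H)}{2\Psi},\\
\Phi(\tau,S)&=\eta B\exp\Big(\frac k\Psi\big(\phi(\tau)-f(S)\big)\Big).
\end{align}

\begin{algorithm}[t]
\caption{Reserve-Scan $(\Psi,B,(\tau_i))$}\label{alg:reserve}
$S\leftarrow\emptyset$\;
\ForEach{$i\in V_P$ with $\tau_i>\eta$, in index order}{
Offer $i$ the price $\min\{D-B,\ 2Bf(i|S)/\Psi\}$\;
\lIf{$i$ accepts}{$S\leftarrow S\cup\{i\}$}
\lIf{$f(S)\ge\Psi/2$}{\Return $S$}
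}
\ForEach{$i\in V_P$ with $\tau_i\le\eta$, in decreasing order of $f(i|S)$}{
\lIf{$i$ accepts the price $D-B$}{\Return $S\cup\{i\}$}
}
\Return $S$\;
\end{algorithm}

\emph{The list of MT-DM-F.} For each pool member, include the scan that offers $D$ to her alone. Let $f_1$ be the largest value of a single pool member. Include Algorithm~\ref{alg:reserve} for every $\Psi\in f_1\cdot\mathcal G(n_R)$, every $B\in\mathcal G(D)$, and every schedule.

\textbf{Payment determination stage.} Each winner is paid the largest bid with which she would win, with the other bids and all coins fixed.

\subsection{Mechanism Analysis}
We first prove the four required properties, and then the approximation ratios.

\begin{lem}\label{lem:truth}
For every outcome of the coins, both auctions are individually rational and truthful. The winning set $S$ satisfies $b(S)\le D$ and $p(S)\le CD$.
\end{lem}
\begin{proof}
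Consider a user $i\notin V_0$ whose bid varies in $[1,D]$. This does not affect $U$. If she is unlabeled, it affects no $A_\ell$. If her label is $\ell$, then $\pi_{i\ell}$ is determined by earlier users, and her bid matters only through the test $b_i\le\pi_{i\ell}$. So her cap does not depend on her bid. Moreover, the pool, all caps, and the list of scans are the same for all $b_i\le\min\{D,\bar p_i\}$.

Suppose that the output $S$ of scan $\sigma$ is selected, and that $i\in S$ lowers her bid. A scan runs as before unless $i$ now accepts a price that she had declined, and then its new output contains $i$. Since $\sigma$ approaches $i$ only once and she accepted, it still outputs $S$, which is still admissible. Any admissible output without $i$ was produced by the same scan before the change, and was admissible then. It lost to $\sigma$ then and loses now. Hence $i$ still wins.

Her winning bids therefore form an interval $\{1,\dots,p_i\}$ that does not depend on her report. She receives $p_i$ whenever she wins, and bidding $c_i$ wins exactly when $p_i\ge c_i$. This gives truthfulness and individual rationality. A bid above $\bar p_i$ loses, so $p(S)\le\bar p(S)$. Admissibility gives both bounds.
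\end{proof}

\begin{lem}\label{lem:screen}
With probability at least $1-4\beta$, every affordable subset of $V_P$ is admissible, and one such subset has value at least $(1-2\eta)\OPT$.
\end{lem}
\begin{proof}
Let $O$ be an optimal affordable set.

\emph{The estimate $U$.} Always $F\le\OPT$, so $U\le\Gamma\,\OPT$. We claim that $U\ge\OPT$ with probability at least $1-\beta$. This is immediate if $f_{\max}\ge\OPT/\Gamma$. Otherwise let $X=m(O\cap V_0)$, with $m$ as in \eqref{eq:weights}. Its mean is $\zeta\OPT$ and its variance is at most $\zeta f_{\max}\OPT$. Chebyshev's inequality gives
\[
\Pr[X<\zeta\OPT/2]\le\frac{4f_{\max}}{\zeta\OPT}\le\beta.
\]
The better of the greedy solution and the best single user has at least $\frac12(1-1/e)>\frac14$ of the optimal value \cite{wolsey}. Applied to $V_0$, this gives $F\ge X/4$. So with probability at least $1-\beta$ we have $F\ge\zeta\OPT/8\ge\OPT/\Gamma$, as claimed.

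\emph{The sets $A_\ell$.} Fix $V_0$ with $U\ge\OPT$. Throughout the construction of $A_\ell$,
\[
b(A_\ell)\le\sum_{i\in A_\ell}\pi_{i\ell}=\frac{D4^{-\ell}f(A_\ell)}{2U}.
\]
If $A_\ell$ is affordable, its value after one more addition is at most $2\,\OPT\le2U$, so it stays affordable. By induction $f(A_\ell)\le\OPT\le U$, and therefore
\begin{equation}\label{eq:base}
b(A_\ell)\le\sum\nolimits_{i\in A_\ell}\pi_{i\ell}\le D4^{-\ell}/2.
\end{equation}

\emph{The caps.} For $i\notin V_0$, let $y_{i\ell}=\pi_{i\ell}$ if $b_i\le\pi_{i\ell}$, and $y_{i\ell}=0$ otherwise. The label of $i$ is independent of $y_{i\ell}$, so \eqref{eq:base} gives
\[
\zeta2^{-\ell-1}\,\E\sum_iy_{i\ell}=\E\sum_{i\in A_\ell}\pi_{i\ell}\le D4^{-\ell}/2.
\]
Thus $Y=\sum_{i,\ell}y_{i\ell}$ has mean at most $2D/\zeta$, and $Y\le2D/(\zeta\beta)$ with probability at least $1-\beta$. Each $\pi_{i\ell}$ is either below $b_i$ or equal to $y_{i\ell}$, so $\bar p_i\le M(b_i+\sum_\ell y_{i\ell})$. Every affordable $S\subseteq V_P$ then has $\bar p(S)\le M(D+Y)\le CD$.

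\emph{The value of the pool.} Let $O'$ be the set of unlabeled members of $O\setminus V_0$. Unconditionally, each member of $O$ is missing from $O'$ with probability at most $2\zeta$. By \eqref{eq:weights} and Markov's inequality, $f(O')\ge(1-\eta)\OPT$ with probability at least $1-2\beta$. Assume that all three events hold, and let $O''=O'\setminus V_P$. If $O''$ is empty, then $O'$ is the required set.

Otherwise take the least $\ell\ge0$ with $D4^{-\ell}/2\le b(O'')$. Since $1\le b(O'')\le D$, this $\ell$ is a valid label and $b(O'')\le2D4^{-\ell}$. The set $(O'\setminus O'')\cup A_\ell$ lies in the pool, and it is affordable by \eqref{eq:base}. Each $o\in O''$ has $b_o>M\pi_{o\ell}$. By submodularity, the final set $A_\ell$ satisfies
\[
\sum_{o\in O''}f(o|A_\ell)\le\frac{2U\,b(O'')}{MD4^{-\ell}}\le\frac{4U}M\le\eta\,\OPT.
\]
By \eqref{eq:sub}, replacing $O''$ by $A_\ell$ loses at most $\eta\,\OPT$.
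\end{proof}

For the next two lemmas, fix the outcome of screening. Let $O$ now be a most valuable affordable subset of the pool, and assume $f(O)>0$.

\begin{lem}\label{lem:track}
With probability at least $1-\beta$, some scan of MT-DM-T outputs an affordable set of value at least $(1-1/e-5\eta)f(O)$.
\end{lem}
\begin{proof}
If $|O|\le k$, then $O$ is itself an output. Otherwise let $H$ consist of $k$ members of $O$, chosen one at a time by largest marginal value. Then $f(O)\le n_Rf(H)$, and
\begin{equation}\label{eq:small}
f(o|S)\le f(H)/k\qquad(o\in O\setminus H,\ S\supseteq H).
\end{equation}
The list contains parameters $\Psi$ and $B$ with
\[
\Psi\le f(O)\le(1+\eta)\Psi,\quad B\le b(O\setminus H)\le(1+\eta)B.
\]
We show that Algorithm~\ref{alg:track} with these parameters succeeds with probability at least $\eta$ for each schedule. This suffices, because $(1-\eta)^r\le\beta$.

Put $\bar\tau=1-4\eta$. Let $S_\tau$ be the set held after all users with times at most $\tau$ have answered, and define
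\begin{align*}
Z_\tau&=b(S_\tau\setminus H)+\Phi(\tau,S_\tau),\\
s_i(\tau,S)&=\max\{0,\ \Phi(\tau,S)-\Phi(\tau,S\cup\{i\})-b_i\}.
\end{align*}
Almost surely the times are distinct and positive, and $Z_0=\eta B$. Between offers, $Z_\tau$ changes at rate $\partial_\tau\Phi$. When user $i$ is approached with current set $S$, it drops by exactly $s_i(\tau_i,S)$.

\emph{The expected drops.} For $i\in V_P\setminus H$, let $S^{-i}_\tau$ be the set held by the scan that skips $i$. This process is independent of $\tau_i$, and $i$ is approached with current set $S^{-i}_{\tau_i}$. Her expected drop is therefore $\int_0^{\bar\tau}\E\,s_i(\tau,S^{-i}_\tau)\,d\tau$.

If $i\notin S_\tau$, then she has declined or has not yet been approached, so $S_\tau=S^{-i}_\tau$. If $i\in S_\tau$, then $s_i(\tau,S_\tau)=0$. In both cases $s_i(\tau,S^{-i}_\tau)\ge s_i(\tau,S_\tau)$. All drops are nonnegative, so we may keep only those of $O\setminus H$ and obtain
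\begin{equation}\label{eq:drift}
\E Z_{\bar\tau}\le\eta B+\int_0^{\bar\tau}\E\,\Delta(\tau,S_\tau)\,d\tau,
\end{equation}
where $\Delta(\tau,S)=\partial_\tau\Phi(\tau,S)-\sum_{o\in O\setminus H}s_o(\tau,S)$.

\emph{A bound on $\Delta$.} Fix $\tau$ and $S\supseteq H$, and write $\Phi=\Phi(\tau,S)$. Put $h=f(H)/\Psi\le1$, so that $\gamma=1-h/2$. For $o\in O\setminus H$, the number $x_o=kf(o|S)/\Psi$ lies in $[0,h]$ by \eqref{eq:small}. Hence $1-e^{-x_o}\ge x_o(1-x_o/2)\ge\gamma x_o$. Using \eqref{eq:sub},
\begin{align*}
\sum_{o\in O\setminus H}s_o(\tau,S)&\ge\sum_{o\in O\setminus H}\big(\Phi\,(1-e^{-x_o})-b_o\big)\\
&\ge\frac{\gamma k\Phi}\Psi\big(\Psi-f(S)\big)-(1+\eta)B.
\end{align*}
Since $\phi'=\gamma(\Psi-\phi)$, we also have
\[
\partial_\tau\Phi=\frac{\gamma k\Phi}\Psi\big(\Psi-\phi(\tau)\big).
\]
Let $z=k(f(S)-\phi(\tau))/\Psi$, so that $\Phi=\eta Be^{-z}$. Because $ze^{-z}\le1$ for every real $z$, subtraction gives
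\[
\Delta(\tau,S)\le\gamma\eta B\,ze^{-z}+(1+\eta)B\le(1+2\eta)B.
\]

\emph{Cost and value.} By \eqref{eq:drift},
\[
\E Z_{\bar\tau}\le\eta B+(1-4\eta)(1+2\eta)B\le(1-\eta)B.
\]
Markov's inequality gives $Z_{\bar\tau}\le B$ with probability at least $\eta$. On this event, both terms of $Z_{\bar\tau}$ are at most $B$. For the output $S$, the first term gives $b(S)\le b(H)+B\le b(O)\le D$. The second gives
\[
f(S)\ge\phi(\bar\tau)-\frac\Psi k\ln\frac1\eta\ge\phi(\bar\tau)-\eta\Psi.
\]
Since $(1-h)e^{h/2}\le1$ and $\eta\le1/4$,
\[
1-\frac{\phi(\bar\tau)}\Psi=(1-h)e^{-(1-h/2)\bar\tau}\le e^{-\bar\tau}\le\frac1e+3\eta.
\]
Thus $f(S)\ge(1-1/e-4\eta)\Psi\ge(1-1/e-5\eta)f(O)$.
\end{proof}

\begin{lem}\label{lem:fast}
With probability at least $1-\beta$, some scan of MT-DM-F outputs an affordable set of value at least $(1/2-3\eta)f(O)$.
\end{lem}
\begin{proof}
Every output of Algorithm~\ref{alg:reserve} is affordable. Indeed, the value before the last acceptance is below $\Psi/2$, so the earlier accepted prices sum to less than $B$. The last price is at most $D-B$.

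If $|O|=1$, then $O$ is an output. Otherwise let $o^*$ have the highest bid in $O$, so that $D-b_{o^*}\ge1$. Take parameters with
\[
\Psi\le f(O)\le(1+\eta)\Psi,\quad B\le D-b_{o^*}\le(1+\eta)B.
\]
Let $O'=\{o^*\}\cup\{o\in O:\tau_o>\eta\}$. By \eqref{eq:weights} and Markov's inequality, $f(O')\ge(1-2\eta)f(O)$ with probability at least $1/2$. Independently, $\tau_{o^*}\le\eta$ with probability $\eta$. So, except with probability $(1-\eta/2)^r\le\beta$, some schedule has both properties. Fix such a schedule.

If the first loop returns, the value is at least $\Psi/2$, which suffices. Otherwise let $S$ be the set it builds. Each $o\in O'\setminus(S\cup\{o^*\})$ declined, although $b_o\le b_{o^*}\le D-B$. Hence $f(o|S)<\Psi b_o/(2B)$, and \eqref{eq:sub} gives
\[
f(S\cup\{o^*\})\ge f(O')-\frac{(1+\eta)\Psi}2\ge\Big(\frac12-3\eta\Big)f(O).
\]
User $o^*$ would accept in the second loop, so that loop adds a user whose marginal value is at least hers.
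\end{proof}

\section{Diffusion Function Estimation}
Evaluating \eqref{eq:f} is \#P-hard \cite[Theorem 1]{guo}, so we replace it by an estimate. We use the Multi-Task Reverse Reachable (MT-RR) sets of \cite{guo}, except that tasks are drawn in proportion to their total quality. To preserve truthfulness, the number of samples must not respond to the bid of a winner.

Let $Q=\frac1{n_T}\sum_{t_j}\sum_vq_j(v)$. Draw a pair $(t_j,v)$ with probability $q_j(v)/(n_TQ)$, and then draw $g^j$. Let $R$ be the set of registered users who claim $t_j$ and reach $v$ in $g^j$. By \eqref{eq:f}, $f(S)=Q\Pr[S\cap R\ne\emptyset]$. For independent copies $R_1,\dots,R_\theta$, put
\[
\hat f(S)=\frac Q\theta\,\big|\{a:S\cap R_a\ne\emptyset\}\big|.
\]
This coverage function is monotone and submodular, with $\hat f(\emptyset)=0$.

We need a number $f_0$ with $0<f_0\le\OPT$ that depends on the bids only through which of them are at most $D$. If all qualities lie in $[q_{\min},q_{\max}]$ with $q_{\min}>0$, and some bid is at most $D$, then $f_0=q_{\min}/n_T$ is valid. In that case $Q/f_0\le|V|\,n_T\,q_{\max}/q_{\min}$. We take
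\begin{equation}\label{eq:theta}
\theta=\Big\lceil\frac{3Q}{\eta^2f_0}\Big(K\ln(n_R+1)+\ln\frac2\beta\Big)\Big\rceil.
\end{equation}

\begin{lem}\label{lem:sample}
With probability at least $1-\beta$, every affordable set $S$ satisfies $|\hat f(S)-f(S)|\le\eta\,\OPT$.
\end{lem}
\begin{proof}
For affordable $S$, the variable $\theta\hat f(S)/Q$ is binomial with mean at most $\theta\,\OPT/Q$. By the Chernoff bounds, the inequality fails with probability at most $2\exp(-\eta^2\theta\,\OPT/(3Q))$. There are at most $(n_R+1)^K$ affordable sets, so a union bound finishes the proof.
\end{proof}

\section{Final Procedure of MT-DM-T and MT-DM-F}
Given a value oracle, we run the three stages of Section IV on $f$. For MT-DM, we first draw $\theta$ MT-RR sets and then run the three stages on $\hat f$.

\textbf{Running time analysis:} Let a \emph{pass} consist of $O(n_R)$ marginal evaluations and one sort of the users. On $\hat f$, a pass takes $O(n_R\log n_R+\theta+\sum_a|R_a|)$ time if we mark the covered samples. Put
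\[
L=\varepsilon^{-3}\log(2n_R)\log(2D)\log(2/\delta).
\]
Screening takes $O(K+\log D)$ passes, and each scan takes one. Selection takes $O(L)$ passes in MT-DM-F, where the single-user scans together count as one pass. It takes $O((n_R+1)^kL)$ passes in MT-DM-T.

By the proof of Lemma~\ref{lem:truth}, the payment of winner $i$ can be found by binary search over the bids up to $\min\{D,\bar p_i\}$, without repeating the screening. The payments therefore need $O(K\log(2D))$ further selections.

\begin{thm}[Main Theorem]\label{thm:main}
Let $f$ be a monotone submodular function with $f(\emptyset)=0$, given by a value oracle. Let the costs, bids, and budget $D$ be positive integers, and let $\varepsilon,\delta\in(0,1)$. For every outcome of the coins, MT-DM-T and MT-DM-F are individually rational and truthful, and their winning set $S$ satisfies
\[
b(S)\le D,\qquad p(S)=O(\varepsilon^{-3}\delta^{-4})\,D.
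\]
For every bid profile, the following hold.
\begin{enumerate}
\item MT-DM-T has $f(S)\ge(1-1/e-\varepsilon)\OPT$ with probability at least $1-\delta$. It takes $O((n_R+1)^kKL\log(2D))$ passes, where $k=O(\varepsilon^{-1}\log(2/\varepsilon))$.
\item MT-DM-F has $f(S)\ge(1/2-\varepsilon)\OPT$ with probability at least $1-\delta$. It takes $O(KL\log(2D))$ passes.
\end{enumerate}
Given $f_0$ as in Section V, the same statements hold for the Multi-Task Diffusion Function without an oracle, using the number of MT-RR sets in \eqref{eq:theta}.
\end{thm}
\begin{proof}
Lemma~\ref{lem:truth} gives the incentive and budget properties, and the passes were counted above. Let $\rho=1-1/e$ for MT-DM-T and $\rho=1/2$ for MT-DM-F. The schedules are independent of the screening. By Lemmas~\ref{lem:screen}, \ref{lem:track}, and \ref{lem:fast}, with probability at least $1-5\beta$ some admissible output has value at least $(\rho-7\eta)\OPT$. The winning set is at least as valuable.

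For MT-DM, fix the coins and the other bids. The function $\hat f$ is the same for all bids $b_i\le D$, and higher bids lose. So Lemma~\ref{lem:truth} still applies. On the event of Lemma~\ref{lem:sample}, the optimum of $\hat f$ is at least $(1-\eta)\OPT$, and $f(S)\ge\hat f(S)-\eta\,\OPT$. Hence $f(S)\ge(\rho-9\eta)\OPT$ with probability at least $1-6\beta$. Finally, $9\eta=\varepsilon$ and $6\beta=\delta$.
\end{proof}

\section{Comparison and Limits}
\subsection{Comparison with MT-DM-L}
Three coverage instances illustrate the difficulties listed in Section I.

\textit{Ratio.} Take two users with disjoint coverage. One has value $2$ and bids $1$, and the other has value $D$ and bids $D$. MT-DM-L hires only the first, so its ratio is $2/D$ for $D\ge2$.

\textit{Truthfulness.} Comparing the greedy solution with the best single user, as in Algorithm 4 of \cite{guo}, restores a constant ratio but is not monotone. Let $D=20$. Users 1 and 2 cover $12$ and $14$ elements, of which $10$ are shared, and user 3 covers $15$ others. At bids $(4,5,20)$, the greedy rule takes users 1 and 2, and their value $16$ beats user 3. If user 2 lowers her bid to $4$, the greedy rule takes her first and stops at user 3. Its value is now $14$, so user 2 loses.

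\textit{Payments.} Let $n_R$ users with equal and disjoint coverage each bid $1$, and let $D\ge2n_R$. MT-DM-L pays each of them at least $D-n_R+1$. The total exceeds $n_RD/2$.

\subsection{Limits of the Main Theorem}
The constant $1-1/e$ is optimal even without incentives. Maximum coverage reduces to MT-DM with one task, unit bids and qualities, and edge probabilities one. Each set becomes a registered user pointing to many copies of each of its elements. By Feige's theorem \cite{feige}, reaching $1-1/e+\varepsilon$ with probability $2/3$ in polynomial time, for any fixed $\varepsilon>0$, would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

Some overpayment is also necessary, by the two-user instance of \cite{chen}. Take two users of equal and additive value. Suppose an auction is truthful and individually rational for all coins, and on each bid profile exceeds the ratio $1/2$ with probability greater than $1/2$. Then some outcome of the coins hires both users at bids $(1,D-1)$ and also at bids $(D-1,1)$. For that outcome, truthfulness forces a payment of at least $D-1$ to each user at bids $(1,1)$. So the payment bound of MT-DM-T cannot in general be reduced below $2D-2$.

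\section{Conclusion \& Future Work}
Under a budget on the winning bids, truthfulness costs only an arbitrarily small loss in the polynomial-time ratio for monotone submodular maximization, whatever the sizes of the integer bids. The payments can be kept within a multiple of the budget that depends only on the accuracy and the confidence. These guarantees are theoretical: the exponent of MT-DM-T and the constant $C$ are large, and we report no experiments. We leave open whether $1-1/e-\varepsilon$ can be reached truthfully in time polynomial in $1/\varepsilon$, and whether $C$ can be made an absolute constant.

\end{document}
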